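# A SECOND ORDER LIMIT LAW FOR SYMMETRIC DUALITY IN RANDOMLY PERTURBED MINIMAX PROGRAMS OVER ARBITRARY FINITE SETS

Claude

*Autonomous unpublished manuscript*

Symmetric duality theorems for minimax programs over arbitrary sets of integers assume that the kernel is additively separable. We determine what happens without this assumption, when a smooth kernel is perturbed by a suitable random separable term and the two finite sets fill out given compact sets. The number of additional points that each program must mix in order to close the duality gap is, in the limit and given the perturbation, a sum of independent Bernoulli variables. This law does not depend on the choice of the finite sets and requires no convexity. If the continuous problem has a strict interior saddle point with definite partial Hessians, the law is determined by the Hessian at that point. The limiting probability of a zero gap is then $\det K_{xx}\det K_{yy}/\det\nabla^2K$. Corresponding results are proved for nondifferentiable second order mixed integer programs whose reduced kernel is smooth near such a point, and for self dual programs.

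**Key Words:** Symmetric Duality; Minimax; Mixed Integer Programming; Separability; Random Perturbation; Self Duality

## 1. INTRODUCTION

Symmetric dual programs go back to Dorn [8] and Dantzig *et al.* [7]. Square root terms were admitted by Chandra and Husain [4], and second order duals were introduced by Mangasarian [16] and Mond [19]. Balas [2] allowed some of the variables to range over arbitrary sets $U$ and $V$, which turns the pair into a max-min and a min-max problem. His theory was extended in [12, 13], and Ahmad and Husain [1] carried it over to nondifferentiable second order programs.

These minimax theorems assume that the kernel is additively separable with respect to one group of discrete variables. The two discrete choices then do not interact, and their order is immaterial. Without separability a gap can occur, even for a convex-concave quadratic kernel. The gap can always be closed by mixing several points. For a kernel of finite rank, Dresher *et al.* [9] bounded the number of points needed in terms of the rank (see also [22]). This leaves open how often symmetric duality actually holds, how many points are typically needed, and how the answers depend on $U$ and $V$.

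This paper answers these questions in the limit where $U$ and $V$ become dense in compact sets $X$ and $Y$. The kernel is smooth apart from a continuous separable term, and we add to it a random separable term, which may be arbitrarily small. The added term is linear for a quadratic kernel, polynomial for a polynomial kernel, and a trigonometric series in general. Let $k+1$ be the number of points that each program must mix.

Theorem 1 shows that, given the perturbation, $k$ is in the limit a sum of independent Bernoulli variables. Their parameters are the same for all choices of the finite sets. Theorem 2 identifies the parameters. In particular, suppose that the perturbed kernel $K$ has on $X\times Y$ a strict interior saddle point with definite partial Hessians. Then the generating function of the limit law is

$$\frac{\det(I+tM)}{\det(I+M)},\qquad M=-K_{xx}^{-1}K_{xy}K_{yy}^{-1}K_{yx},$$

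evaluated at that point. Thus the frequency with which symmetric duality holds is a second order quantity, and no choice of the finite sets can change it. Section 4 applies this to the mixed integer programs of [1]. Section 5 shows that self duality replaces the probability of a zero gap by its square root.

Saddle points and supports have been studied for matrices with random entries by Goldman [11], Jonasson [14] and Brandl [3]. Here the interaction is deterministic, and only the separable part is random. The closest results known to us lie in other subjects.

- The mean dimension of the active face in a Gaussian least squares problem is the mean of a divergence. See Meyer and Woodroofe [18], and Poon and Peyré [21] for a continuum of atoms.
- Christ *et al.* [5] found sum rules for Delaunay and Voronoi cells that do not depend on the point set. Products of such cells are what our Lemma 2 gives for a quadratic kernel.

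We borrow from Steiner formulas the device of dilating one factor of a product cell (see [6, 17]). Inequality (4) is a computation of the Wills functional of a box (see [23]).

## 2. NOTATIONS AND PREREQUISITES

Let $X\subset R^n$ and $Y\subset R^m$ be nonempty compact sets. Convergence of sets is in the Hausdorff distance. For finite or infinite sequences we write $c\cdot h=\sum c_ih_i$ and $|h|^2=h\cdot h$. Expectation is denoted by $\mathbb E$.

*Definition 1* — Let $\phi=(\phi_i)$ and $\psi=(\psi_l)$ be finite or countable families of continuous functions on $X$ and $Y$, with summable supremum norms. A kernel $K$ is *admissible* for these families if

$$K(x,y)=f_1(x)-f_2(y)+\sum_{i,l}A_{il}\,\phi_i(x)\psi_l(y),\qquad \sum_{i,l}|A_{il}|<\infty, \tag{1}$$

with $f_1,f_2$ continuous. Its perturbation is

$$K_c(x,y)=K(x,y)-a\cdot\phi(x)+b\cdot\psi(y),$$

where the entries of $c=(a,b)$ are independent standard normal variables. The families are *smooth* if their members are $C^2$ on the whole space and their $C^2$ norms over $X$ and $Y$ are summable.

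The following kernels are admissible for smooth families.

(a) A quadratic kernel, with the coordinate functions as families.

(b) A polynomial kernel, with the monomials up to its degree as families.

(c) Any kernel that is $C^\infty$ near $X\times Y$. Scale $X$ and $Y$ into the open cubes with sides $(-\pi,\pi)$, and fix $\sigma>0$ and $e>\max(n,m)+2$. The *trigonometric families of size* $\sigma$ consist of the functions
$$\sigma(1+|v|)^{-e}\cos(v\cdot x),\qquad \sigma(1+|v|)^{-e}\sin(v\cdot x),\qquad v\in\mathbb Z^n,$$
and the analogous functions of $y$. The Fourier coefficients of a smooth periodic extension of $K$ decay faster than any power, which gives (1).

In each case one may add continuous separable terms, such as $(x^TBx)^{1/2}-(y^TCy)^{1/2}$ with $B,C$ positive semidefinite.

*Definition 2* — An interior point $(\bar x,\bar y)$ of $X\times Y$ is a *regular saddle point* of a continuous kernel $K$ if

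(i) $\bar x$ is the only minimizer of $K(\cdot,\bar y)$ on $X$, and $\bar y$ is the only maximizer of $K(\bar x,\cdot)$ on $Y$;

(ii) $K$ is $C^2$ near $(\bar x,\bar y)$, and $K_{xx}$ and $-K_{yy}$ are positive definite there.

At such a point we put $M=-K_{xx}^{-1}K_{xy}K_{yy}^{-1}K_{yx}$. The eigenvalues of $M$ are nonnegative, and by the Schur complement formula

$$\frac1{\det(I+M)}=\frac{\det K_{xx}\,\det K_{yy}}{\det\nabla^2K}. \tag{2}$$

A regular saddle point persists, and moves continuously, under perturbations that are small in $C^2$. Indeed, the implicit function theorem gives a nearby critical point, the kernel stays strictly convex-concave on a fixed product of balls, and outside these balls the strict inequalities in (i) persist by compactness.

*Definition 3* — Let $k_j(c)$ be random variables with values in $\{0,1,2,\dots\}$. They have the *limit law* $\sum_d\pi_d(c)t^d$ on an event $\Omega$ if

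$$\mathbb E\big[g\,1_{\{k_j=d\}}\big]\to\mathbb E[g\,\pi_d]\qquad(j\to\infty)$$

for every $d$ and every integrable $g(c)$ vanishing outside $\Omega$. If $\Omega$ is not mentioned, it is the whole space.

Since $g$ is arbitrary, a limit law remains valid for every distribution of $c$ that is absolutely continuous with respect to the Gaussian one. For finite families this covers every distribution with a density.

**An auxiliary skew symmetric problem.** The following problem covers both the general and the self dual case. Let $Z$ be a compact subset of a Euclidean space. Let $f$ and $w_1,w_2,\dots$ be finitely or countably many continuous functions on $Z$, with $|w_i|\le\alpha_i$, $\alpha_i>0$ and $\sum\alpha_i<\infty$. Let $\mathcal E$ be the space of sequences with finite norm $\sum\alpha_i|c_i|$. A standard normal sequence $c$ lies in $\mathcal E$ almost surely.

All skew symmetric matrices $T$ below satisfy $\sum|T_{il}|<\infty$. We put

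$$\beta_i(T)=\sum_l|T_{il}|\alpha_l,\qquad \kappa(T)=\sum_i\beta_i(T),$$

$$L(z,z')=f(z)-f(z')+w(z)\cdot Tw(z')-c\cdot(w(z)-w(z')).$$

Let $W\subset Z$ be closed and nonempty. A probability measure $\mu$ on $W$ is *optimal* for $(W,T,c)$ if

$$\int L(z,z')\,d\mu(z')\ge0\quad\text{for all }z\in W. \tag{3}$$

Put $s=\int w\,d\mu$ and $q=c-Ts$. Since $s\cdot Ts=0$, the integral in (3) equals
$$(f-q\cdot w)(z)-\int(f-q\cdot w)\,d\mu .$$
Hence $\mu$ is optimal if and only if it is carried by the set $F(q)$ of minimizers of $f-q\cdot w$ on $W$. We then call $(q,s)\in\mathcal E\times\ell^1$ a *solution* of $(W,T,c)$.

*Lemma 1* — (i) Solutions exist. If $W_j\to W$ and $c_j\to c$ in $\mathcal E$, then every sequence of solutions of $(W_j,T,c_j)$ has a subsequence converging to a solution of $(W,T,c)$.

(ii) For fixed $W$ and $T$, the solution is almost surely unique.

PROOF : (i) The function $L$ is jointly continuous in $(c,z,z')$, so (3) passes to weak limits of the measures. The vectors $s$ and $Ts$ then converge by dominated convergence. For finite $W$, existence is the minimax theorem for the skew symmetric matrix $L$. The general case follows by approximating $W$ with finite sets.

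(ii) Let $(q,s)$ and $(\tilde q,\tilde s)$ be solutions for $c$ and $\tilde c$, arising from $\mu$ and $\tilde\mu$. Then
$$\int f\,d\mu-q\cdot s\le\int f\,d\tilde\mu-q\cdot\tilde s,$$
and the same holds with the roles exchanged. Adding the two inequalities and using skew symmetry, we get

$$(c-\tilde c)\cdot(s-\tilde s)=(q-\tilde q)\cdot(s-\tilde s)\ge0.$$

Let $s_i^-(c)\le s_i^+(c)$ be the extreme values of $s_i$ over all solutions. They are semicontinuous by (i), and hence measurable. If $\tilde c$ is obtained from $c$ by increasing $c_i$, then $s_i^+(c)\le s_i^-(\tilde c)$. So $s_i^-<s_i^+$ at no more than countably many points of each line parallel to the $i$th axis. By Fubini's theorem $s$ is almost surely unique, and so is $q=c-Ts$. ∎

Put $\rho(c,h)=\exp(-c\cdot h-|h|^2/2)$. This is the factor by which a Gaussian density changes under the shift $h$. If $\gamma_1$ is the standard normal density, then
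$$\int\sup_{|h|\le\beta}\gamma_1(u+h)\,du=1+\frac{2\beta}{\sqrt{2\pi}}\le e^\beta .$$
By independence,

$$\mathbb E\sup\{\rho(c,h):|h_i|\le\beta_i(T)\text{ for all }i\}\le e^{\kappa(T)}. \tag{4}$$

Now let $W$ be finite. Let $\mathcal H$ be a finite dimensional subspace of $\ell^1$ containing $w(W)$ and $Tw(W)$. Give it the scalar product of $\ell^2$, and let $\gamma$ be its standard Gaussian density. Write $c=c_{\mathcal H}+c^\perp$, where $c_{\mathcal H}$ is the orthogonal projection on $\mathcal H$. The two parts are independent.

For each set $F$ of the form $F(q)$ with $q\in\mathcal H$, put

$$N_F=\{q\in\mathcal H:F(q)=F\},\qquad \Delta_F=\operatorname{conv}w(F),\qquad d_F=\dim\Delta_F.$$

Let $L_F$ be the linear space parallel to $\Delta_F$, and let $T_F$ be the compression of $T$ to $L_F$. It is skew symmetric, so $\det T_F\ge0$. In dimension zero, determinants equal one and Lebesgue measure is a unit mass. We call $D=d_{F(q)}$ the *dimension* of the solution $(q,s)$.

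*Lemma 2* — The solution of $(W,T,c)$ has the form $(q+c^\perp,s)$, where $(q,s)$ is independent of $c^\perp$ and has the distribution

$$\det T_F\;\gamma(q+Ts)\,dq\,ds\quad\text{on each }N_F\times\Delta_F. \tag{5}$$

If $T'$ is skew symmetric and $T'w(W)\subset\mathcal H$, then

$$\sum_F\iint_{N_F\times\Delta_F}\det T_F\;\gamma(q+T's)\,dq\,ds\le e^{\kappa(T'-T)}. \tag{6}$$

PROOF : Since $c^\perp\cdot w=0$ on $W$, solutions correspond to representations $c_{\mathcal H}=q+Ts$ with $(q,s)$ in one of the disjoint sets $N_F\times\Delta_F$. By Lemma 1, almost every point of $\mathcal H$ has exactly one such representation.

The set $N_F$ is relatively open in a translate of $\mathcal H\cap L_F^\perp$. The map $(q,s)\mapsto q+Ts$ is therefore block triangular, with Jacobian $\det T_F$. A change of variables gives (5).

The left side of (6) equals $\mathbb E\,\rho(c,(T'-T)s)$, so (4) applies. ∎

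## 3. THE LIMIT LAW FOR SYMMETRIC DUALITY

For nonempty finite sets $U\subset X$, $V\subset Y$ and an integer $k\ge0$, consider the following pair of programs.

**Primal (P$_k$) :**

$$\operatorname*{Min}_{x_0,\dots,x_k,\ \lambda}\ \operatorname*{Max}_{y\in V}\ \sum_{i=0}^k\lambda_iK_c(x_i,y)$$

subject to $x_i\in U$, $\lambda\ge0$, $\sum\lambda_i=1$.

**Dual (D$_k$) :**

$$\operatorname*{Max}_{y_0,\dots,y_k,\ \lambda}\ \operatorname*{Min}_{x\in U}\ \sum_{i=0}^k\lambda_iK_c(x,y_i)$$

subject to $y_i\in V$, $\lambda\ge0$, $\sum\lambda_i=1$.

Exchanging the two variables and changing the sign of the kernel interchanges the programs. The value of the matrix game $K_c$ on $U\times V$ lies between their optimal values, so weak duality holds. The two values agree exactly when both players have optimal strategies with at most $k+1$ points.

The least such $k$ is called the *order* and is denoted by $k_c(U,V)$. Order zero means that min-max equals max-min, which is symmetric duality in the sense of Balas.

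**Theorem 1** *(Limit law) — Let $K$ be admissible. There are measurable functions $1\ge\theta_1(c)\ge\theta_2(c)\ge\dots\ge0$, with $\sum\theta_i<\infty$ almost surely, having the following property. For all finite sets $U_j\subset X$ and $V_j\subset Y$ with $U_j\to X$ and $V_j\to Y$, the orders $k_c(U_j,V_j)$ have the limit law*

$$\prod_i\big(1-\theta_i(c)+\theta_i(c)\,t\big). \tag{7}$$

**Theorem 2** *(Second order formulas) — In the situation of Theorem 1 the following hold.*

*(i) Let the families be smooth. For almost every $c$ for which $K_c$ has a regular saddle point, (7) equals*

$$\frac{\det(I+tM)}{\det(I+M)}, \tag{8}$$

*where $M$ is formed from $K_c$ at that point. In particular, the limiting probability of order zero is (2).*

*(ii) Let the families be finite, and let $\bar\psi(c)$ be the mean of $\psi$ under an optimal strategy of the maximizer in the game $K_c$ on $X\times Y$. At almost every $c$ this mean is unique and differentiable, and the nonzero $\theta_i$ are the nonzero eigenvalues of $A\,\partial\bar\psi/\partial a$.*

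Part (ii) covers all polynomial kernels with continuous separable terms added. The continuous problem may have its solution on the boundary or at a kink, or may have no pure saddle point.

Both theorems will follow from the next proposition.

**Proposition 1** — *Fix a skew symmetric matrix $S$ in the auxiliary problem. There are measurable $\theta_i(c)\in[0,1]$, almost surely summable, such that for all finite $W_j\subset Z$ with $W_j\to Z$, the dimensions $D_j$ of the solutions of $(W_j,S,c)$ have the limit law*

$$G_t(c)=\prod_i(1-\theta_i+\theta_it^2). \tag{9}$$

*Suppose further that the family $w$ is smooth, and let $(q,s)$ be the solution of $(Z,S,c)$. Consider the event that $F(q)$ is a single interior point $\bar z$, that $f$ is $C^2$ near $\bar z$, and that the Hessian $H$ of $f-q\cdot w$ at $\bar z$ is positive definite. Almost surely on this event,*

$$G_t=\frac{\det(H+t\Sigma)}{\det(H+\Sigma)},\qquad \Sigma=\sum_{i,l}S_{il}\nabla w_i(\bar z)\nabla w_l(\bar z)^T. \tag{10}$$

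PROOF : Write $\kappa=\kappa(S)$ and let $t>0$.

*Step 1. The limit exists and does not depend on the sets.* For finite $W$, define a measure $\nu_{W,t}$ on $\mathcal E\times\ell^1$ by
$$\int g\,d\nu_{W,t}=\mathbb E[g(q,s)\,t^D],$$
where $(q,s)$ solves $(W,S,c)$. Let $(q^t,s^t)$ solve $(W,tS,c)$. Since $t^{d_F}\det S_F=\det(tS)_F$, formula (5) for $T=S$ and for $T=tS$ gives the exact identity

$$\int g\,d\nu_{W,t}=\mathbb E\big[g(q^t,s^t)\,\rho(c,(1-t)Ss^t)\big]. \tag{11}$$

Taking $g=1$ and using (4), we obtain

$$\mathbb E\,t^D\le e^{|t-1|\kappa}. \tag{12}$$

The right side of (11) does not involve the dimension, and it makes sense for $W=Z$. We use it to define $\nu_{Z,t}$. By Lemma 1, the solutions of $(W_j,tS,c)$ converge almost surely to the solution of $(Z,tS,c)$. By (4) and dominated convergence, $\nu_{W_j,t}\to\nu_{Z,t}$ weakly.

Take a subsequence along which each $1_{\{D_j=d\}}$ has a weak* limit $\pi_d$ in $L^\infty$, and put $G_t=\sum\pi_dt^d$. By (12), applied at $2t$,
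$$\mathbb E[t^{D_j};\,D_j>d_0]\le2^{-d_0}e^{(2t+1)\kappa}$$
uniformly in $j$. The solutions of $(W_j,S,c)$ converge almost surely to the solution $(q,s)$ of $(Z,S,c)$. Hence, for bounded continuous $g$,

$$\int g\,d\nu_{Z,t}=\mathbb E[g(q,s)\,G_t(c)]. \tag{13}$$

Since $c=q+Ss$, this determines $G_t$ almost surely for each rational $t$, and so it determines every $\pi_d$. The whole sequence therefore converges, and the limit does not depend on $(W_j)$. Moreover $\mathbb E\,G_t\le e^{|t-1|\kappa}$, and $G_t$, regarded as a function of $(q,s)$, is the density of $\nu_{Z,t}$ with respect to $\nu_{Z,1}$.

*Step 2. The case of a finite matrix.* Suppose that $S$ vanishes outside its first $N$ rows and columns. One prime denotes the first $N$ coordinates, and two primes denote the others. Then $q''=c''$. Fix $c''$ and put

$$h(q')=\max_Z\,(q'\cdot w'+c''\cdot w''-f).$$

The first $N$ coordinates of the solutions of $(Z,tS,c)$ are the pairs satisfying $s'\in\partial h(q')$ and $c'=q'+tSs'$.

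By Moreau's theorem [20], the graph of $\partial h$ is $\{(\omega-P(\omega),P(\omega)):\omega\in R^N\}$, where $P$ is the gradient of a convex function and is 1-Lipschitz. Thus $Q=\nabla P(\omega)$ exists almost everywhere, is symmetric, and satisfies $0\le Q\le I$. Put

$$\Psi_t(\omega)=\omega-P(\omega)+tSP(\omega),\qquad J_t=\det\nabla\Psi_t=\det(I-Q+tSQ).$$

If $0<Q<I$, then $J_t=\det Q\,\det(H_0+tS)$ with $H_0=Q^{-1}-I>0$. The nonzero eigenvalues of the skew symmetric matrix $H_0^{-1/2}SH_0^{-1/2}$ form pairs $\pm\sqrt{-\lambda_i}$ with $\lambda_i>0$. With $\theta_i=\lambda_i/(1+\lambda_i)$ we get

$$J_1\ge0,\qquad J_t=J_1\prod_{i\le N/2}(1-\theta_i+\theta_it^2),\qquad 0\le\theta_i\le1. \tag{14}$$

By compactness, (14) holds with suitable $\theta_i$ whenever $0\le Q\le I$.

The map $\Psi_t$ is Lipschitz. By Lemma 1, for almost every $c''$, almost every $c'$ has exactly one preimage under it. The area formula [10] therefore permits the substitution $c'=\Psi_t(\omega)$, $dc'=J_t\,d\omega$.

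Take $g=g_0(q+Ss)$ in (11) and (13), and let $\gamma_N$ be the standard Gaussian density on $R^N$. We obtain

$$\mathbb E[g_0G_t]=\mathbb E_{c''}\int g_0(\Psi_1(\omega),c'')\,\gamma_N(\Psi_1(\omega))\,J_t(\omega)\,d\omega=\mathbb E\Big[g_0\,\frac{J_t}{J_1}\Big].$$

The last equality is the substitution $c'=\Psi_1(\omega)$. It uses the fact that $J_t=0$ wherever $J_1=0$, which follows from (14). Hence, almost surely, $Q$ exists and $J_1>0$ at $\omega=q'+s'$, and

$$G_t=J_t/J_1\quad\text{at this point}. \tag{15}$$

*Step 3. Truncation is uniform in the sets.* Let $S^N$ be obtained from $S$ by replacing all entries outside the leading $N\times N$ block with zero, and let $\nu^N_{W,t}$ be the corresponding measures. We claim that, in total variation,

$$\sup_{W\text{ finite}}\|\nu^N_{W,t}-\nu_{W,t}\|\to0\qquad(N\to\infty). \tag{16}$$

Put $R=S^N-S$ and $\delta=\kappa(R)$. Then $\delta\to0$, and we may assume $0<\delta\le1$. Choose $\mathcal H$ to contain $w(W)$, $Sw(W)$ and $Rw(W)$. By (5), the norm in (16) is at most $I_1+I_2$, where

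$$I_1=\sum_F\iint t^{d_F}\,|\det S^N_F-\det S_F|\;\gamma(q+Ss)\,dq\,ds,$$

$$I_2=\sum_F\iint t^{d_F}\det S^N_F\;|\gamma(q+S^Ns)-\gamma(q+Ss)|\,dq\,ds.$$

Fix $d_0$. Apply (6) with $T'=S$, first for $T=2tS$ and then for $T=2tS^N$. It shows that the terms of $I_1$ with $d_F>d_0$ add up to at most $2^{1-d_0}e^{(2t+1)\kappa}$.

For $d_F\le d_0$, the function
$$\chi_F(u)=\det(tS+utR/\delta)_F$$
is a nonnegative polynomial of degree at most $d_0$. All norms on polynomials of degree at most $d_0$ are equivalent. Hence

$$t^{d_F}|\det S_F^N-\det S_F|=|\chi_F(\delta)-\chi_F(0)|\le C(d_0)\,\delta\int_0^1\chi_F(u)\,du.$$

By (6) with $T=tS+utR/\delta$ and $T'=S$, these terms of $I_1$ add up to at most $C(d_0)\,\delta\,e^{(t+1)\kappa+t}$. Letting first $N\to\infty$ and then $d_0\to\infty$, we see that $I_1\to0$ uniformly in $W$.

Next, $I_2=\mathbb E\big[t^D|1-\rho(c,-Rs)|\big]$, where $s$ and $D$ refer to $(W,S^N,c)$. We have
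$$|1-\rho(c,-Rs)|\le e^{\xi_N}-1,\qquad \xi_N=\sum_i\beta_i(R)|c_i|+\delta^2/2 .$$
The variables $\xi_N$ do not depend on $W$, decrease to zero almost surely, and have all exponential moments. The Cauchy–Schwarz inequality and (12), applied to $S^N$ at $t^2$, give $I_2\to0$ uniformly in $W$. This proves (16).

*Step 4. Passage to the limit.* Total variation is lower semicontinuous under weak convergence, so (16) and Step 1 give
$$\|\nu^N_{Z,t}-\nu_{Z,t}\|\to0 .$$
Take densities with respect to a measure dominating $\nu_{Z,1}$ and all the $\nu^N_{Z,1}$. Pass to a subsequence of $N$ along which these densities converge almost everywhere for each rational $t>0$. By (13), $G_t$ is the quotient of the densities for $t$ and for $1$. The same is true of the function $G^N_t$ belonging to $S^N$.

It follows that, for $\nu_{Z,1}$-almost every $(q,s)$, formula (15) for $S^N$ is valid at $(q,s)$ for all large $N$ in the subsequence, and

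$$G_t^N(q,s)=\prod_i(1-\theta_i^N+\theta_i^Nt^2)\to G_t(q,s)\quad\text{for all rational }t>0. \tag{17}$$

Fix such a point, and arrange the $\theta_i^N$ in decreasing order. Their sums are bounded, because $G_2^N\ge1+3\sum_i\theta_i^N$. Along a further subsequence,
$$\theta_i^N\to\theta_i\ \text{ for each } i,\qquad \sum_i\theta_i^N\to\vartheta+\sum_i\theta_i,$$
with $\vartheta\ge0$. Since $\theta_i^N=O(1/i)$ uniformly in $N$, expansion of the logarithms of the factors with large $i$ gives

$$G_t=e^{\vartheta(t^2-1)}\prod_i(1-\theta_i+\theta_it^2).$$

The bound $\mathbb E\,G_t\le e^{|t-1|\kappa}$ shows that $\sum_{t=1}^\infty e^{-(\kappa+1)t}G_t<\infty$ almost surely. This forces $\vartheta=0$ and proves (9). The $\theta_i$ are determined by the zeros of $G_t$, so they are measurable.

Finally, suppose that $(q,s)$ lies in the event described before (10). By the implicit function theorem, the function $h$ of Step 2, formed with $c''=q''$, is $C^2$ near $q'$. Its Hessian $\Gamma$ has entries
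$$\Gamma_{il}=\nabla w_i(\bar z)^TH^{-1}\nabla w_l(\bar z),\qquad i,l\le N.$$
Then $Q=\Gamma(I+\Gamma)^{-1}$, and Sylvester's determinant identity gives

$$G_t^N=\frac{\det(I+tS^N\Gamma)}{\det(I+S^N\Gamma)}=\frac{\det(H+t\Sigma^N)}{\det(H+\Sigma^N)},$$

where $\Sigma^N$ is formed from $S^N$ as in (10). Since $\Sigma^N\to\Sigma$, relation (17) yields (10). ∎

PROOF OF THEOREM 1 : Take $Z=X\times Y$, $W=U\times V$, $f=f_1+f_2$, $w=(\phi,\psi)$ and

$$S=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.$$

Then
$$L((x,y),(x',y'))=K_c(x,y')-K_c(x',y).$$
So a measure satisfies (3) exactly when its two marginals are optimal strategies. In view of Proposition 1, it suffices to show that $D=2k_c(U,V)$ almost surely.

The set $F=F(q)$ is a product $F_1\times F_2$, and $L_F=L_1\oplus L_2$ accordingly. By (5), $S_F$ is almost surely nonsingular. It maps $L_1$ into $L_2$ and $L_2$ into $L_1$. Hence $\dim L_1=\dim L_2=D/2$.

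Let $s=(\bar\phi,\bar\psi)$. Since the solution is unique, the optimal strategies of the minimizer are exactly the probability measures on $F_1$ under which $\phi$ has mean $\bar\phi$. By Carathéodory's theorem, one of them has at most $D/2+1$ points. If fewer points sufficed, $s$ would lie in one of finitely many subsets of $\Delta_F$ of lower dimension. By (5) this has probability zero. The same argument applies to the maximizer. ∎

PROOF OF THEOREM 2 : (i) The unit mass at a regular saddle point $\bar z=(\bar x,\bar y)$ is optimal for $(Z,S,c)$. Up to a constant, $f-q\cdot w$ equals $K_c(x,\bar y)-K_c(\bar x,y)$. Thus (10) applies, with

$$H=\begin{pmatrix}K_{xx}&0\\0&-K_{yy}\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&K_{xy}\\-K_{yx}&0\end{pmatrix},$$

the derivatives being those of $K_c$. Now $\det(H+t\Sigma)=\det H\,\det(I+t^2M)$. Since $D=2k$, we get (8).

(ii) Step 2 applies directly. For almost every $c$ the preimage $\omega=\Psi_1^{-1}(c)$ is unique, $Q$ exists there, and $J_1>0$. By Lemma 1(i), preimages of points near $c$ are near $\omega$. Hence every selection of $s=P\circ\Psi_1^{-1}$ is differentiable at $c$, with derivative $Q(I-Q+SQ)^{-1}$.

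The matrix $Q$ is block diagonal, because $h$ is a sum of functions of the two groups of coordinates. Suppose first that $0<Q<I$, and write
$$Q^{-1}-I=\operatorname{diag}(H_1,H_2),\qquad H_3=AH_2^{-1}A^T .$$
Block inversion gives $A\,\partial\bar\psi/\partial a=H_3(H_1+H_3)^{-1}$, and therefore

$$\frac{J_t}{J_1}=\frac{\det(H_1+t^2H_3)}{\det(H_1+H_3)}=\det\Big(I+(t^2-1)\,A\,\frac{\partial\bar\psi}{\partial a}\Big).$$

The outer members are continuous functions of $Q$ wherever $J_1>0$. So they are equal for all block diagonal $Q$ with $0\le Q\le I$ and $J_1>0$. Comparison with (14) identifies the eigenvalues. ∎

*Corollary 1 (Small perturbations)* — Let $K$ be $C^\infty$ near $X\times Y$ and have a regular saddle point, with matrix $M$. Use the trigonometric families of size $\sigma$. Then for all finite subsets $U_j\to X$, $V_j\to Y$ and every $d$,

$$\lim_{\sigma\to0}\ \lim_{j\to\infty}\operatorname{Prob}\{k_c(U_j,V_j)=d\}=\frac{e_d(M)}{\det(I+M)},$$

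where $e_d(M)$ is the sum of the principal minors of order $d$ of $M$, and $e_0=1$.

PROOF : The inner limit exists by Theorem 1. As $\sigma\to0$, the perturbation tends to zero in $C^2$ almost surely. So $K_c$ eventually has a regular saddle point, and its matrix tends to $M$. Now apply Theorem 2(i) and bounded convergence. ∎

*Remark 1* : The sets need not be lattices, and their spacings need not be comparable. For $X=Y=[0,1]$ one may take the primes up to $j$ for $U_j$ and the squares up to $j$ for $V_j$, both divided by $j$.

The simplest lattice case can be checked by hand. Let $K=\frac12x^2+\beta xy-\frac12y^2$, perturbed linearly, on a grid of mesh $\varepsilon$. An interior grid point $(x,y)$ is a saddle point exactly when $(a,b)$ lies in the square of side $\varepsilon$ centred at $(x+\beta y,\ y-\beta x)$. These squares cover the fraction $1/(1+\beta^2)$ of the area, in agreement with (2).

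*Remark 2* : The probability (2) equals one if and only if $K_{xy}=0$ at the saddle point, that is, if the kernel is separable there to second order.

Otherwise the order does not settle down as the sets are refined. For almost every $c$ as in Theorem 2(i), each of the values $0,1,\dots,\operatorname{rank}K_{xy}$ is taken for infinitely many $j$. Indeed, if such a value $d$ were omitted for all $j\ge j_0$ on an event of positive probability, then the coefficient of $t^d$ in (8) would vanish almost surely on that event. The averaging in Definition 3 therefore cannot be dropped.

## 4. MINIMAX MIXED INTEGER PROGRAMMING

In this section $x=(x^1,x^2)$ and $y=(y^1,y^2)$, and the letters $p,r,w,z$ denote vector variables, as in [1]. The discrete variables $x^1$ and $y^1$ range over finite subsets $U$ and $V$ of compact sets $X$ and $Y$. For example, $U$ and $V$ may be sets of integer vectors measured in a small unit.

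Let $B$ and $C$ be symmetric positive semidefinite matrices, and let $K$ be twice continuously differentiable in $(x^2,y^2)$. The programs of [1] are the following.

**Primal (SP) :**

$$\operatorname*{Max}_{x^1}\ \operatorname*{Min}_{x^2,y,w,p}\ K+\big((x^2)^TBx^2\big)^{1/2}-(y^2)^T(K_{y^2}+K_{y^2y^2}p)-\tfrac12p^TK_{y^2y^2}p$$

subject to

$$K_{y^2}-Cw+K_{y^2y^2}p\le0,\quad w^TCw\le1,\quad x^2\ge0,\quad x^1\in U,\quad y^1\in V.$$

**Dual (SD) :**

$$\operatorname*{Min}_{y^1}\ \operatorname*{Max}_{x,y^2,z,r}\ K-\big((y^2)^TCy^2\big)^{1/2}-(x^2)^T(K_{x^2}+K_{x^2x^2}r)-\tfrac12r^TK_{x^2x^2}r$$

subject to

$$K_{x^2}+Bz+K_{x^2x^2}r\ge0,\quad z^TBz\le1,\quad y^2\ge0,\quad x^1\in U,\quad y^1\in V.$$

Put
$$\hat K=K+\big((x^2)^TBx^2\big)^{1/2}-\big((y^2)^TCy^2\big)^{1/2}.$$
We make two assumptions on the continuous variables.

(H1) For each $(x^1,y^1)\in X\times Y$, the function $\hat K$ has a saddle point, minimizing over $x^2\ge0$ and maximizing over $y^2\ge0$. Its saddle value $\Phi(x^1,y^1)$, the *reduced kernel*, is continuous.

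(H2) For each fixed $(x^1,y^1)$, weak duality holds between the two remaining continuous programs.

Assumption (H2) is the conclusion of the weak duality theorem of [1]. It holds, for instance, when $K$ is a convex-concave quadratic function of $(x^2,y^2)$. If $p$ and $r$ are fixed at zero, it holds whenever $K$ is convex in $x^2$ and concave in $y^2$. No separability is assumed.

We replace $K$ by $K+a\cdot\phi(x^1)-b\cdot\psi(y^1)$, using the trigonometric families of size $\sigma$. The same term is then added to $\Phi$, and we denote the result by $\Phi_c$.

**Theorem 3** *(Symmetric duality without separability) — Assume (H1) and (H2), and let $U_j\to X$ and $V_j\to Y$ be finite subsets. Let $\Omega$ be the event that $-\Phi_c$ has a regular saddle point near which $\Phi$ is $C^\infty$. Then the orders of $-\Phi_c$ on $U_j\times V_j$ have the limit law (8) on $\Omega$, with $M$ formed from $\Phi_c$.*

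*In particular, let $\mathcal A_j$ be the event that (SP) and (SD) have equal optimal values over $U_j$ and $V_j$. For every event $\Omega'\subset\Omega$,*

$$\lim_{j\to\infty}\operatorname{Prob}(\mathcal A_j\cap\Omega')=\mathbb E\left[1_{\Omega'}\,\frac{\det(\Phi_c)_{x^1x^1}\,\det(\Phi_c)_{y^1y^1}}{\det\nabla^2\Phi_c}\right], \tag{18}$$

*the derivatives being taken at the saddle point.*

PROOF : Fix $(x^1,y^1)$, and let $(x^2,y^2)$ be a saddle point as in (H1). The first order condition for $y^2$ provides a vector $w$ with

$$w^TCw\le1,\qquad (y^2)^TCw=\big((y^2)^TCy^2\big)^{1/2},$$

$$K_{y^2}-Cw\le0,\qquad (y^2)^T(K_{y^2}-Cw)=0.$$

With $p=0$ this gives a feasible point of the continuous primal program, with objective value $\Phi_c$. In the same way, the condition for $x^2$ gives a feasible point of the continuous dual program with value $\Phi_c$. By (H2), both continuous programs have optimal value $\Phi_c$.

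The values of (SP) and (SD) are therefore $\max_U\min_V\Phi_c$ and $\min_V\max_U\Phi_c$. They agree exactly when $-\Phi_c$ has order zero.

The function $\Phi$ need not be smooth everywhere, so we localize. Consider the countably many products $X'\times Y'\subset X\times Y$ of closed boxes, with rational corners and nonempty interior, near which $\Phi$ is $C^\infty$. The event $\Omega$ is the union of the open events that a regular saddle point $(\bar x^1,\bar y^1)$ lies in the interior of one such product. It suffices to treat one of these events.

The restriction of $-\Phi$ to $X'\times Y'$ is admissible. Also $U_j\cap X'\to X'$ and $V_j\cap Y'\to Y'$. By Theorems 1 and 2(i), the orders of the restricted games have the limit law (8) on our event. It remains to show that, for each $c$ in this event, the restricted and the full finite game have the same order for all large $j$.

The unit masses at $\bar x^1$ and $\bar y^1$ are the only optimal strategies, both on $X\times Y$ and on $X'\times Y'$. By the compactness argument of Lemma 1(i), any sequence of optimal strategies of either finite game converges weakly to them. The payoffs against these strategies then converge uniformly on $X$ and $Y$ to $\Phi_c(\cdot,\bar y^1)$ and $\Phi_c(\bar x^1,\cdot)$.

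By Definition 2(i), for large $j$ all best replies in $U_j$ and $V_j$ to such strategies lie in $X'$ and $Y'$. Hence an optimal pair of either game is an optimal pair of the other, and the orders agree. Dominated convergence gives the limit law, and (18) follows from (2). ∎

*Remark 3* : The Hessian in (18) can be computed from the data. Let $K$ be $C^\infty$, convex in $x^2$ and concave in $y^2$. Suppose that at the inner saddle point

- each square root term is positive or has zero matrix;
- strict complementarity holds;
- the Hessian $\hat K_{22}$ of $\hat K$ in the positive components of $(x^2,y^2)$ is nonsingular.

By the implicit function theorem $\Phi$ is then $C^\infty$ nearby, and

$$\nabla^2\Phi=\hat K_{11}-\hat K_{12}\hat K_{22}^{-1}\hat K_{21},$$

where the index 1 refers to $(x^1,y^1)$.

If $K$ is additively separable with respect to $x^1$ or $y^1$, as in [1, 2], then $\Phi$ is separable and the quotient in (18) equals one.

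## 5. SELF DUALITY

Let $X=Y$, $U=V$, $\phi=\psi$ and $f_1=f_2$, and let the matrix $A$ in (1) be skew symmetric. Then $K(x,y)=-K(y,x)$. Every skew symmetric $C^\infty$ kernel has this form for the trigonometric family, since $A$ may be replaced by its skew symmetric part.

To preserve skew symmetry we use a single standard normal sequence $a$ and put

$$K_a(x,y)=K(x,y)-a\cdot\phi(x)+a\cdot\phi(y).$$

The program (D$_k$), written as a minimization, is now (P$_k$) itself. The order is zero exactly when (P$_0$) and (D$_0$) both have the value zero, which is the conclusion of self duality theorems such as that of [1].

**Theorem 4** *(Self duality) — Let $K$ be as above, and let $U_j\to X$ be finite subsets. The orders of $K_a$ on $U_j\times U_j$ are almost surely even. They have a limit law*

$$\prod_i\big(1-\theta_i(a)+\theta_i(a)t^2\big),\qquad 0\le\theta_i\le1,$$

*which does not depend on the sets.*

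*Suppose that $\phi$ is smooth. For almost every $a$ for which $K_a$ has a regular saddle point $(\bar x,\bar x)$, this law equals*

$$\frac{\det(K_{xx}+tK_{xy})}{\det(K_{xx}+K_{xy})}, \tag{19}$$

*the derivatives being those of $K_a$ at that point. The limiting probability of order zero is then the square root of (2).*

PROOF : Apply Proposition 1 with $Z=X$, $W=U$, $f=f_1$, $w=\phi$, $S=A$ and $c=a$. Then $L=K_a$. By skew symmetry, the measures satisfying (3) are the optimal strategies of both players.

By (5), $S_F$ is almost surely nonsingular, so $D$ is even. The argument with Carathéodory's theorem in the proof of Theorem 1 shows that the smallest support of an optimal strategy almost surely has $D+1$ points. The order therefore equals $D$, and (9) gives the first assertion.

At a regular saddle point $(\bar x,\bar x)$ we have $H=K_{xx}$ and $\Sigma=K_{xy}$, so (10) becomes (19). At this point also $K_{yy}=-H$ and $K_{yx}=-\Sigma$. Hence $M=-(H^{-1}\Sigma)^2$, and

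$$\det(I+M)=\frac{\det(H-\Sigma)\,\det(H+\Sigma)}{(\det H)^2}=\left(\frac{\det(H+\Sigma)}{\det H}\right)^2 .$$

Putting $t=0$ in (19) completes the proof. ∎

*Remark 4* : The parity statement reflects the classical observation of Kaplansky [15] on skew symmetric games (see also [3]). At a regular saddle point with $n=1$, formula (19) equals one. For $n=2$ and $n=3$, only the orders zero and two have positive limiting probability there.
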